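# THE PRICE OF CONVEXITY FOR MEMORYLESS APPROXIMATIONS OF THE MOREAU-YOSIDA REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implementable methods replace the Moreau-Yosida regularization of a convex function $f$ on $\mathbb R^n$ by values that are accurate to a tolerance $\epsilon$ but need not form a convex function. We ask whether convexity can be restored by a memoryless procedure, which treats each point separately using $q$ approximate proximal computations and a fixed random seed. Let $\lambda$ be the regularization parameter. For functions that are strongly convex with modulus $1/(2\lambda)$, the least possible error on a ball of radius $R\ge\sqrt{\lambda\epsilon}$ has order $\min\{n\epsilon/\log q,\ R^2/\lambda\}$, for all $q$ between a fixed power of $nR^2/(\lambda\epsilon)$ and $e^{cn}$. For general convex functions the same holds up to a logarithmic factor. We also consider exact subgradients of an $M$-Lipschitz convex function, with $R=\lambda M$ and error a small fixed multiple of $\lambda M^2$. A convex approximation then needs $\Omega((n/\log n)^{1/3})$ subgradients per point, and polynomially many suffice. Without convexity, a bounded number suffices.

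*Key words and phrases.* Nonsmooth convex optimization, Moreau-Yosida regularization, inexact oracle, memoryless procedure, oracle complexity.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and let $\lambda>0$. A standard way to minimize $f$ is to apply a smooth method to

$$F(x)=\min_{z\in\mathbb R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}. \tag{1}$$

The minimizer $p(x)$ in (1) is rarely available. Following Fukushima and Qi [9], one computes a point $p^\alpha(x)$ with

$$F^\alpha(x):=f(p^\alpha(x))+\frac1{2\lambda}\|p^\alpha(x)-x\|^2\le F(x)+\epsilon, \tag{2}$$

for instance by the procedure of [8], and works with $F^\alpha(x)$ and $g^\alpha(x)=(x-p^\alpha(x))/\lambda$.

This substitution loses the properties for which $F$ was introduced, since $F^\alpha$ may be nonconvex and even discontinuous. The memoryless BFGS method of Ou and Zhou [15] compensates with a slack in its line search and a correction for secant pairs of negative curvature. Two features of that method suggest a question. It stores almost nothing from earlier iterations, and it starts each proximal computation afresh. *Can the approximate regularization itself be made a convex function, still without keeping any history?*

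With unlimited work the answer is yes, because the convex envelope of $F^\alpha$ is within $\epsilon$ of $F$. The issue is what can be done with few computations per point.

The closest earlier work is that of Kerger, Molinaro, Jiang and Basu [11]. They turn $T$ inexact first-order replies into exact data of a convex function, with one call per point. Their error bound grows linearly in $T$, and in the smooth case their Lipschitz constant for the gradient grows by a factor of order $\sqrt{nT}$. Their procedure stores past replies, which they remark seems unavoidable. The history-free model used here is adapted from the local filters of Saks and Seshadhri [17]. Lower bounds for filters that enforce monotonicity or a Lipschitz condition appear in [2]. Kornowski and Shamir [12] prove lower bounds for smoothing nonconvex functions.

Lower bounds for minimizing approximately convex functions [16, 18] also limit convex surrogates, since a convex surrogate can be minimized. That argument gives nothing for well-conditioned problems, where gradient steps with $g^\alpha$ reach accuracy $O(\epsilon)$ at a linear rate independent of $n$.

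We show that convexity is expensive even for those problems. Let $f$ be strongly convex with modulus $1/(2\lambda)$. On a ball of radius $R\ge\sqrt{\lambda\epsilon}$, the optimal error of a convex approximation computed from $q$ calls to (2) per point has order

$$\min\Big\{\frac{n\epsilon}{\log q},\ \frac{R^2}{\lambda}\Big\},\qquad\text{provided that}\quad \Big(\frac{nR^2}{\lambda\epsilon}\Big)^{C}\le q\le e^{cn}. \tag{3}$$

The lower bound allows randomization and adaptive calls anywhere in $\mathbb R^n$. The procedure giving the upper bound is randomized, and it works for every convex $f$ at the cost of one logarithmic factor. With high probability its output is convex on the ball and has a $4/\lambda$-Lipschitz gradient there, however many points are evaluated. We also show that exact subgradients of $f$ do not remove the dependence on the dimension.

Section 2 fixes the model. Section 3 describes the procedure, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 lists what remains open.

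Throughout, $n\ge2$, $B_r$ is the closed Euclidean ball of radius $r$ about the origin, and $u^*$ is the conjugate of $u$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Preliminaries

We begin with two known facts.

**Proposition 2.1** ([10]). *The function $F$ is convex, $\nabla F(x)=(x-p(x))/\lambda$ is $1/\lambda$-Lipschitz, and $F^*=f^*+\frac\lambda2\|\cdot\|^2$. If $f$ is strongly convex with modulus $m$, then so is $F$, with modulus $m/(1+\lambda m)$.*

**Proposition 2.2** ([9]). *Condition (2) implies*

$$|F^\alpha(x)-F(x)|\le\epsilon,\qquad \|g^\alpha(x)-\nabla F(x)\|\le\sqrt{2\epsilon/\lambda}. \tag{4}$$

An *$\epsilon$-oracle* for $f$ is a map $x\mapsto(p^\alpha(x),f(p^\alpha(x)))$ on $\mathbb R^n$ satisfying (2). A *subgradient oracle* maps each $z$ to $f(z)$ and an element of $\partial f(z)$. An *instance* is a function together with an oracle. Oracles and procedures are assumed measurable.

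**Definition 2.3.** A *memoryless procedure with $q$ calls* receives a point $x\in B_R$ and a seed. It makes at most $q\ge1$ adaptively chosen oracle calls and returns a number $U(x)$. The seed is drawn once, independently of the instance, and is used for every $x$. The procedure has *convex error $E$* on a class of instances if, for each instance in the class, with probability at least $1/2$ the function $U$ is convex on $B_R$ and $|U-F|\le E$ on $B_R$.

**Remark 2.1.** The map $f\mapsto(\rho^2/\lambda)f(\cdot/\rho)$ turns a problem with parameter $1$ into one with parameter $\lambda$. It multiplies radii by $\rho$, tolerances and errors by $\rho^2/\lambda$, subgradients by $\rho/\lambda$, and Hessians by $1/\lambda$.

We also need two probabilistic tools.

**Proposition 2.4** ([3]). *If $\nu$ is uniform on the unit sphere of a $d$-dimensional subspace and $y$ is fixed, then $\Pr(|\langle y,\nu\rangle|>t\|y\|)\le2e^{-dt^2/2}$.*

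**Proposition 2.5** ([13]). *(1) Let $\pi$ be a log-concave probability measure on a convex body of diameter $D$. If measurable sets $S_1,S_2,S_3$ partition the body and $\operatorname{dist}(S_1,S_2)\ge d$, then $\pi(S_3)\ge(d/D)\min\{\pi(S_1),\pi(S_2)\}$.*

*(2) Let a lazy reversible Markov chain have stationary law $\pi$ and conductance $\Phi$. If its initial law is at most $W\pi$, then after $T$ steps its total variation distance from $\pi$ is at most $\sqrt W(1-\Phi^2/2)^T$.*

## 3. New method

In this section and the next we scale to $\lambda=R=1$. Fix $k\in[1,n]$ and put

$$\tau=\epsilon/k,\qquad \Theta=n\tau .$$

We assume $\Theta\le1$ until Theorem 4.5, so that $\epsilon\le\Theta\le1$. A quantity is called *polynomial* if it is at most $(n/\epsilon)^C$.

We first subtract $A(x)=F^\alpha(0)+\langle g^\alpha(0),x\rangle$ from $F$ and adjust the replies accordingly. This amounts to translating $f$ and subtracting an affine function from it. Keeping the same notation, we have (4) together with

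$$|F(0)|\le1,\qquad\|\nabla F(0)\|\le2. \tag{5}$$

Let $h$ be the regularization of $f$ with parameter $1/2$. Then

$$F(y)=\min_z\{h(z)+\|y-z\|^2\},\qquad F^*=h^*+\tfrac14\|\cdot\|^2. \tag{6}$$

The method has three ingredients.

**Approximation of $h$.** For $z\in B_4$, start from $y=z$ and repeat $y:=z+\frac12g^\alpha(y)$ a total of $\lceil\log_2(12/\sqrt\epsilon)\rceil$ times. Set $\hat h(z)=F^\alpha(y)-\|y-z\|^2$.

**A convex target.** With $r=\sqrt\Theta$, define

$$\Lambda(g)=\tau\log\Big(\frac1{\operatorname{vol}B_r}\int_{B_4}e^{(\langle g,z\rangle-\hat h(z))/\tau}dz\Big), \tag{7}$$

$$G(x)=\max_{\|g\|\le3}\big\{\langle g,x\rangle-\Lambda(g)-\tfrac14\|g\|^2\big\}. \tag{8}$$

Whatever the oracle errors are, $\Lambda$ is convex by Hölder's inequality. Hence $G$ is convex and $3$-Lipschitz, and $\nabla G$ is $2$-Lipschitz.

**Interpolation from $n+1$ nodes.** Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic. Let it vanish within distance $1/(4n+4)$ of $\mathbb Z$, equal $1$ at distance at least $1/(2n+2)$ from $\mathbb Z$, and satisfy $|\chi^{(j)}|\le Cn^j$ for $j\le3$. For $s=0,\dots,n$ put

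$$W_s(y)=\prod_{i=1}^n\chi\Big(y_i-\frac s{n+1}\Big),\qquad w_s=\frac{W_s}{W_0+\dots+W_n},\qquad N_s(y)=\Big\lfloor y-\frac{s}{n+1}\mathbf 1\Big\rfloor .$$

Each coordinate of $y$ gives a factor smaller than $1$ for at most one $s$. Thus some $W_s(y)$ equals $1$, and the denominator is at least $1$. With $\sigma=\epsilon/(2\sqrt n)$ and $\xi\in[0,1)^n$, set

$$(P_\xi u)(x)=\sum_{s=0}^n w_s(x/\sigma+\xi)\;u\big(\sigma(N_s(x/\sigma+\xi)-\xi)\big). \tag{9}$$

The arguments of $u$ in (9) are called *nodes*. They belong to the lattice $\sigma(\mathbb Z^n-\xi)$ and lie within distance $\epsilon$ of $x$.

**Algorithm 3.1**

**Step 0.** Take $N$ and $\eta$ from Lemma 4.4. The seed consists of independent uniform points $\xi_1,\dots,\xi_N\in[0,1)^n$ and an independent random string $\omega$.

**Step 1.** Given $x\in B_1$, call the oracle at $0$ and form $A$.

**Step 2.** List the $N(n+1)$ nodes of $P_{\xi_1},\dots,P_{\xi_N}$ at $x$.

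**Step 3.** At each node compute an estimate $\hat G$ of $G$ with accuracy $\eta$ by Lemma 4.3, always using the same string $\omega$.

**Step 4.** Return $U(x)=A(x)+U_0(x)$, where

$$U_0(x)=\frac1N\sum_{i=1}^N(P_{\xi_i}\hat G)(x)+\frac\epsilon2\|x\|^2. \tag{10}$$

**Remark 3.1.** The oracle does not determine $F$ exactly, but it does determine $G$. The error in $G$ can therefore be made small enough to survive the two differentiations in Lemma 4.4. The conjugate of a logarithmic Laplace transform is familiar from the entropic barrier [6]. Sampling from nearly log-concave densities is due to Applegate and Kannan [1]; see also [4]. The use of $n+1$ diagonal shifts of a grid is standard in computational geometry [7].

## 4. Error and complexity analysis

Let $\mu\ge0$ be a strong convexity modulus of $F$, with $1/\mu=\infty$ if $\mu=0$. The algorithm does not need to know $\mu$. By (6), $h$ is also strongly convex with modulus $\mu$.

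**Lemma 4.1.** *On $B_4$ we have $|\hat h-h|\le5\epsilon$, $|h|\le C$ and $\|\nabla h\|\le12$.*

*Proof.* Fix $z\in B_4$ and put $y^*=z+\frac12\nabla h(z)$. For $y=y^*$ the minimum in (6) is attained at $z$. Hence $y^*=z+\frac12\nabla F(y^*)$ and $h(z)=F(y^*)-\|y^*-z\|^2$. By (5), $\|y^*-z\|\le\frac12(6+\|y^*-z\|)$, so $\|y^*-z\|\le6$. This proves the last two bounds.

By (4), one iteration replaces $\|y-y^*\|$ by at most $\frac12\|y-y^*\|+\frac12\sqrt{2\epsilon}$. The final point therefore has $\|y-y^*\|\le2\sqrt\epsilon$. Convexity of $F$ and (6) give

$$h(z)-\|y-y^*\|^2\le F(y)-\|y-z\|^2\le h(z),$$

and (4) finishes the proof. □

**Lemma 4.2.** *On $B_1$ we have $|G-F|\le\Theta\big(6+\frac12\log\kappa_0\big)$, where $\kappa_0=\min\{16/\Theta,\,2/\mu\}$.*

*Proof.* Let $x\in B_1$ and $z_x=x-\frac12\nabla F(x)$. Then $\|z_x\|\le5/2$ and $F(x)=h(z_x)+\|x-z_x\|^2$. Restrict the integral in (7) to $z_x+B_r$ and apply Jensen's inequality. Since $\nabla h$ is $2$-Lipschitz,

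$$\Lambda(g)\ge\langle g,z_x\rangle-h(z_x)-r^2-5\epsilon\qquad\text{for all }g.$$

Substitution in (8) gives $G(x)\le F(x)+\Theta+5\epsilon$.

For the other direction, the integral of $e^{(\langle g,z\rangle-h(z)-h^*(g))/\tau}$ over $B_4$ is at most $\operatorname{vol}B_4$. By strong convexity it is also at most $(2\pi\tau/\mu)^{n/2}$. An inscribed cube shows that $\operatorname{vol}B_r\ge(4\tau)^{n/2}$. Therefore

$$\Lambda(g)\le h^*(g)+5\epsilon+\tfrac12\Theta\log\kappa_0.$$

Take $g=\nabla F(x)$ in (8), which is allowed by (5). By (6), $G(x)\ge F(x)-5\epsilon-\frac12\Theta\log\kappa_0$. Finally, $\epsilon\le\Theta$ and $\kappa_0\ge1$. □

**Lemma 4.3.** *Let $x\in B_2$ and $\eta,\delta\in(0,1)$. With $e^{Ck}(n/(\epsilon\eta))^C\log(2/\delta)$ oracle calls one can compute $\hat G(x)$ such that $|\hat G(x)-G(x)|\le\eta$ with probability at least $1-\delta$.*

*Proof.* Fix $\|g\|\le3$ and put $\psi(z)=\langle g,z\rangle-\hat h(z)$, so that $|\psi|\le C$ on $B_4$. For $t\in[0,1]$ let $\pi_t$ have density proportional to $e^{t\psi/\tau}$ on $B_4$. Differentiation in $t$ and in $g$ gives

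$$\Lambda(g)=n\tau\log(4/r)+\int_0^1\mathbb E_{\pi_t}\psi\,dt,\qquad\nabla\Lambda(g)=\mathbb E_{\pi_1}z. \tag{11}$$

To sample from $\pi_t$, use the lazy Metropolis chain whose proposal is uniform in the ball of radius $\varrho=\tau/\sqrt n$ about the current point. By Lemma 4.1, $t\psi/\tau$ is within $5k$ of a concave $C/\tau$-Lipschitz function. Every proposal in $B_4$ is thus accepted with probability at least $e^{-Ck}$.

A coordinate of a uniform point of $B_1$ has density at most $\sqrt n$. It follows that at least $1/4$ of each proposal ball lies in $B_4$. It also follows that two proposal balls whose centers are at distance at most $d=\varrho/(8\sqrt n)$ share at least $7/8$ of their volume. The transition laws from two such points of $B_4$ therefore dominate a common measure of mass $m_0=e^{-Ck}$.

Given $S\subset B_4$, let $S_1$ consist of the points of $S$ that leave $S$ with probability less than $m_0/2$. Define $S_2$ in the same way for the complement $S^c$, and let $S_3$ be the rest. Then $\operatorname{dist}(S_1,S_2)\ge d$, and the stationary flow out of $S$ is at least $m_0\pi_t(S_3)/4$.

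If $\pi_t(S_1)\le\pi_t(S)/2$ or $\pi_t(S_2)\le\pi_t(S^c)/2$, then $\pi_t(S_3)\ge\frac12\min\{\pi_t(S),\pi_t(S^c)\}$. Otherwise we apply Proposition 2.5(1) to the nearby log-concave density, losing a factor $e^{10k}$. In both cases we obtain the conductance bound $\Phi\ge e^{-Ck}d$.

The uniform law on $B_4$ is at most $e^{C/\tau}\pi_t$. By Proposition 2.5(2), $e^{Ck}(n/(\epsilon\eta))^C$ steps give a sample within $c\eta$ of $\pi_t$ in total variation. Both quantities in (11) are thus estimated to accuracy $c\eta$ by averaging independent bounded samples, with $t$ drawn uniformly for the integral. Hoeffding's inequality makes the cost logarithmic in the failure probability.

The objective in (8) is concave and has gradient bounded by $C$. The projected gradient method with averaging [5, Theorem 3.2] solves (8) to accuracy $\eta/4$ in $C/\eta^2$ steps. Gradient errors of size $c\eta$ add at most $6c\eta$, because the feasible set has diameter $6$. One more estimate of $\Lambda$ gives $\hat G(x)$. □

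**Lemma 4.4.** *There are polynomial $N$ and $1/\eta$ for which Algorithm 3.1 makes at most $e^{Ck}(n/\epsilon)^C$ calls and, with probability at least $1-2^{-n}$,*

$$0\preceq\nabla^2U_0\preceq4I,\qquad|U_0-G|\le4\epsilon\qquad\text{on }B_1. \tag{12}$$

*Proof.* The map $N_s$ is locally constant near the support of $w_s$. Hence $P_\xi u$ is smooth for every function $u$. Its derivatives of order at most three on $B_1$ are bounded by $K\max|u|$, where $K\ge1$ is polynomial and the maximum is over the lattice points in $B_2$.

The functions $w_s(y)$ and $N_s(y)-y$ are $\mathbb Z^n$-periodic. Consequently $\bar G:=\mathbb E_\xi P_\xi G$ is the convolution of $G$ with a probability measure on $B_\epsilon$. Differentiating under the expectation, we get

$$0\preceq\mathbb E_\xi\nabla^2P_\xi G=\nabla^2\bar G\preceq2I.$$

By Lemma 4.2, $|G|\le C$ on $B_2$. Apply Hoeffding's inequality to each Hessian entry at each point of a $c\epsilon/K$-net of $B_1$. Such a net can be chosen with at most $(CK/\epsilon)^n$ points, and the bound on third derivatives extends the estimate to $B_1$. For a polynomial $N$ we obtain, with probability at least $1-2^{-n-1}$,

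$$\Big\|\frac1N\sum_i\nabla^2P_{\xi_i}G-\nabla^2\bar G\Big\|\le\frac\epsilon2\qquad\text{on }B_1.$$

The $N$ lattices have at most $N(5/\sigma)^n$ points in $B_2$. Use Lemma 4.3 with $\eta=\epsilon/(2K)$ and $1/\delta=2^{n+1}N(5/\sigma)^n$, so that $\log(2/\delta)$ is polynomial. By a union bound, with probability at least $1-2^{-n-1}$ the string $\omega$ gives $|\hat G-G|\le\eta$ at all these points.

On both events, replacing $G$ by $\hat G$ changes the Hessian by at most $\epsilon/2$. With the quadratic term in (10), this gives $0\preceq\nabla^2U_0\preceq(2+2\epsilon)I$. Since $G$ is $3$-Lipschitz, $|U_0-G|\le3\epsilon+\eta+\epsilon/2\le4\epsilon$. □

We now return to general $\lambda$ and $R$.

**Theorem 4.5.** *Let $\lambda\epsilon\le R^2$, $1\le k\le n$ and $\Theta=\min\{n\epsilon/k,\ R^2/\lambda\}$. There is a memoryless procedure with at most $e^{Ck}(nR^2/(\lambda\epsilon))^C$ calls and the following property. For every convex $f$ and every $\epsilon$-oracle, with probability at least $1-2^{-n}$, its output is convex with a $4/\lambda$-Lipschitz gradient on $B_R$, and*

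$$|U-F|\le C\,\Theta\log\Big(2+\min\Big\{\frac{R^2}{\lambda\Theta},\frac1{\lambda\mu}\Big\}\Big)\qquad\text{on }B_R .$$

*Here $\mu\ge0$ is any strong convexity modulus of $F$.*

*Proof.* Scale to $\lambda=R=1$. If $n\epsilon/k\le1$, combine Lemmas 4.2 and 4.4. Otherwise return $A$, whose error is at most $\epsilon+\sqrt{2\epsilon}+1/2\le3$. □

**Remark 4.1.** The calls that produce $U(x)$ also produce $\nabla U(x)$ exactly. On the event in Theorem 4.5, all secant pairs $(s,y)$ of $U$ in $B_R$ satisfy $\langle s,y\rangle\ge\frac\lambda4\|y\|^2$.

The proof uses the oracle only through (4), so it also applies to the smooth setting of [11]. There it removes the stored history and the dependence on $T$. The price is randomization, more calls per point, and an error that depends on $n$.

## 5. Lower bounds

Both lower bounds rest on one idea. We combine three slightly different problems into a single instance, in such a way that a run started at each of three collinear points sees only one of them. Convexity bounds the middle output by the mean of the other two. Chaining these inequalities prevents the output from rising, although $F$ does rise.

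Fix numbers $V_0\le\dots\le V_J$ with $D=V_J-V_0>0$. A *test of level $j$* is a random pair $I=(O_I,x_I)$, consisting of an oracle and a point of $B_R$, whose law depends only on $j$. A *triple of level $j$* consists of a test $I^0$ of level $j$ and two tests $I^\pm$ of level $j-1$, coupled so that

$$x_{I^0}=\tfrac12(x_{I^+}+x_{I^-}).$$

We draw $9J$ triples of each level $1,\dots,J$, all independently. From these $27J^2$ tests we build one instance $(f,O)$.

**Lemma 5.1.** *Fix a memoryless procedure. Suppose that for each seed, with probability at least $3/4$, all tests $I$ satisfy the following conditions:*

*(a) started at $x_I$, the procedure receives the same replies from $O$ as from $O_I$;*

*(b) $|F(x_I)-V_j|\le D/8$, where $j$ is the level of $I$.*

*Then the procedure does not have convex error $D/8$ on any class containing all the instances $(f,O)$.*

*Proof.* Fix the seed. For a test $I$ of level $j$, let $Y(I)$ be the output at $x_I$ with oracle $O_I$, truncated to $[V_j-D/4,V_j+D/4]$. Let $y_j=\mathbb EY(I)$. Then $y_J-y_0\ge D/2$, so $y_j-y_{j-1}\ge D/(2J)$ for some $j$. For a triple of this level, the variable

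$$Z=Y(I^0)-\tfrac12\big(Y(I^+)+Y(I^-)\big)$$

has mean at least $D/(2J)$ and is at most $3D/2$. Hence $\Pr(Z>0)\ge1/(3J)$. The probability that none of the $9J$ triples of this level has $Z>0$ is at most $e^{-3}$.

Suppose that (a) and (b) hold and that the output on $(f,O)$ is convex and within $D/8$ of $F$. Then no truncation occurs, and $Z\le0$ for every triple. The procedure therefore succeeds with probability at most $1/4+e^{-3}<1/2$. Averaging over the seed shows that some instance has success probability below $1/2$. □

Both constructions use a small angle $\beta$. For each triple draw a uniformly random orthonormal pair $(a^0,\nu^0)$ and put

$$a^\pm=a^0\cos\beta\pm\nu^0\sin\beta,\qquad\nu^\pm=\nu^0\cos\beta\mp a^0\sin\beta. \tag{13}$$

Each test $I$ thus has a pair $(a_I,\nu_I)$. Given $a_I$, the vector $\nu_I$ is uniform on the unit sphere of $a_I^\perp$. For a test of level $j$, the point $x_I$ is a fixed multiple of $t_ja_I$, where

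$$t_j=\cos^j\beta\ge1-j\beta^2/2.$$

The midpoint condition follows from (13).

### 5.1. Approximate proximal points

**Theorem 5.2.** *Let $\log(nq)\le cn$. Suppose that a memoryless procedure with $q$ calls has convex error $E$ for all $\epsilon$-oracles of all smooth $f$ with $\frac1{2\lambda}I\preceq\nabla^2f\preceq\frac3{2\lambda}I$. Then*

$$E\ge c\min\Big\{\frac{n\epsilon}{\log(nq)},\ \frac{R^2}\lambda\Big\}.$$

*Proof.* Put $\beta^2=C_1\log(nq)/n$ with a large absolute constant $C_1$. The hypothesis makes $\beta$ smaller than any absolute constant we need. We show that $E\ge c$ when $\lambda=1$, $R=2$ and the tolerance is $C_2\beta^2$, for an absolute constant $C_2$. The theorem then follows from Remark 2.1 with $\rho^2=\min\{R^2/4,\ \lambda\epsilon/(C_2\beta^2)\}$.

*The tests.* Let $\varphi:\mathbb R^n\to[0,1]$ be a fixed smooth function of $\|z\|^2$, equal to $1$ on $B_{1/8}$ and to $0$ outside $B_{1/4}$. Its gradient and Hessian are bounded by an absolute constant $C_\varphi\ge1$. Set

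$$H=\frac1{4C_\varphi},\qquad J=\Big\lfloor\frac H{16\beta^2}\Big\rfloor,\qquad\theta_j=\frac{jH}J,\qquad V_j=1+\theta_j.$$

Then $1\le J\le n$, $H/J\le32\beta^2$ and $D=H$.

Let $\delta=C_3\beta$, with $C_3$ chosen below. Fix a maximal $\delta$-separated set $\mathcal N\subset\mathbb R^n$, and let $[y]$ be a point of $\mathcal N$ nearest to $y$, with a fixed rule for ties. Thus $\|[y]-y\|\le\delta$. For a test of level $j$ put

$$f_I(z)=\tfrac12\|z\|^2+\theta_j\varphi(z-a_I),\qquad x_I=2t_ja_I.$$

We call the second term of $f_I$ the *bump* of $I$. Let $p_I$ be the proximal map of $f_I$. The oracle $O_I$ returns $[p_I(x)]$ and the value of $f_I$ at that point. Note that $p_I(x)=x/2$ whenever the gradient of the bump vanishes at $x/2$ or at $p_I(x)$.

*The combined function.* Define the cones

$$K_I=\{z:\langle z,a_I\rangle>0.9\|z\|\},\qquad T_I=\{z\in K_I:|\langle z,\nu_I\rangle|\le\beta\|z\|/4\}.$$

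Since $\sqrt{15}/4-2\beta>0.9$, the cone $K_I$ contains the supports of all three bumps of its triple. The three sets $T_I$ of a triple are disjoint. Indeed, the projection of a point of $T_I$ onto the plane of (13) makes an angle smaller than $\beta/2$ with $a_I$.

Assume that $\langle a_I,a_{I'}\rangle\le1/2$ whenever $I$ and $I'$ belong to different triples. Then $K_I\cap K_{I'}=\emptyset$ for such pairs. If this assumption fails, we use $f=\frac12\|\cdot\|^2$ with its exact oracle and count the event as a failure.

Let $\bar f$ be $\frac12\|\cdot\|^2$ plus the bumps of the middle tests $I^0$ of all triples. Denote its proximal map by $\bar p$ and its regularization by $\bar F$. These bumps have disjoint supports, so $\frac34I\preceq\nabla^2\bar f\preceq\frac54I$.

For $w\in\mathcal N$ put $e_w=f_I(w)-\bar f(w)$ if $w\in T_I$, and $e_w=0$ if $w$ lies in no $T_I$. If $w\in T_I$ and $a^0$ is the middle axis of the triple of $I$, then (13) gives

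$$\big|\|w-a_I\|^2-\|w-a^0\|^2\big|=2|\langle w,a_I-a^0\rangle|\le2\beta^2\|w\|.$$

Moreover $e_w=0$ unless $\|w\|\le5/4$, and the amplitudes within a triple differ by at most $H/J$. Hence $|e_w|\le C\beta^2$, with $C$ independent of $C_3$. Define

$$f(z)=\bar f(z)+\sum_{w\in\mathcal N}e_w\,\varphi\Big(\frac{z-w}\delta\Big). \tag{14}$$

The summands have disjoint supports. For large $C_3$ we obtain

$$\tfrac12I\preceq\nabla^2f\preceq\tfrac32I,\qquad|f-\bar f|\le C\beta^2,\qquad\|\nabla f-\nabla\bar f\|\le C\beta. \tag{15}$$

In addition, $f=f_I$ on $\mathcal N\cap T_I$.

*The combined oracle.* Let $p^\alpha(x)=[p_I(x)]$ if $x\in T_I$, and let $p^\alpha(x)=[\bar p(x)]$ if $x$ lies in no $T_I$. The oracle $O$ returns this point and the exact value of $f$ there.

If $x\in T_I$ and $I^0$ is the middle test of the triple of $I$, then $p_{I^0}(x)$ either equals $x/2$ or lies in the support of the bump of $I^0$. In both cases it lies in $K_I$, so it equals $\bar p(x)$. Also $\|\nabla f_I-\nabla f_{I^0}\|\le C\beta$. Two proximal maps with parameter $1$ differ by at most the uniform distance between the gradients. Together with (15), this gives $\|p^\alpha(x)-p(x)\|\le C\beta$ for all $x$. The objective in (1) has Hessian at most $\frac52I$, so $O$ is a $C_2\beta^2$-oracle.

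*Condition (b).* Let $I$ have level $j$. The point $x_I/2$ is within $1/8$ of the middle axis of its triple. Thus $\bar p(x_I)=x_I/2$, and $\bar F(x_I)$ equals $t_j^2+\theta_j$ or $t_j^2+\theta_{j+1}$. By (15),

$$|F(x_I)-V_j|\le J\beta^2+H/J+C\beta^2\le H/8.$$

*Condition (a).* Fix the seed and run the procedure at $x_I$ with oracle $O_I$. The queried and returned points number at most $2q$, and they are functions of $a_I$ alone. We require that each such point $y$ satisfy $|\langle y,\nu_I\rangle|\le\beta\|y\|/4$ and lie outside the cones of all other triples. By Proposition 2.4, the probability that this fails for some test, or that the assumption on the axes fails, is at most

$$Cn^2q\,e^{-(n-1)\beta^2/32}+Cn^4q\,e^{-n/8}\le\tfrac14.$$

Outside this event, each such $y$ either belongs to $T_I$, or has the property that neither $y$ nor $y/2$ lies in the support of the bump of any test. At a queried point $y$, both oracles return $[p_I(y)]$ in the first case and $[y/2]$ in the second. At a returned point $y\in\mathcal N$, we have $f(y)=f_I(y)$ in the first case and $f(y)=f_I(y)=\frac12\|y\|^2$ in the second. By induction on the calls, the two runs coincide.

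Lemma 5.1 now gives $E>H/8$. □

**Corollary 5.3.** *Let $\lambda\epsilon\le R^2$ and $(nR^2/(\lambda\epsilon))^C\le q\le e^{cn}$, and put $\Theta=\min\{n\epsilon/\log q,\ R^2/\lambda\}$. Consider memoryless procedures with $q$ calls to an $\epsilon$-oracle.*

*(1) On functions that are strongly convex with modulus $1/(2\lambda)$, the optimal convex error lies between $c\Theta$ and $C\Theta$.*

*(2) On all convex functions, it lies between $c\Theta$ and $C\Theta\log(2+R^2/(\lambda\Theta))$.*

*Proof.* Since $q\ge n$, Theorem 5.2 gives both lower bounds. For the upper bounds, use Theorem 4.5 with $k$ a small absolute multiple of $\log q$. In case (1), Proposition 2.1 allows $\mu=1/(3\lambda)$. □

### 5.2. Exact subgradients

One might hope to avoid Theorem 5.2 by redesigning the inner computation. The next result shows that no such design has a cost independent of the dimension. Its hidden linear pieces follow the classical device of Nemirovski and Yudin [14].

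**Theorem 5.4.** *Suppose that a memoryless procedure with $q$ calls has convex error $c\min\{\lambda M^2,R^2/\lambda\}$ for all subgradient oracles of all $M$-Lipschitz convex functions on $\mathbb R^n$. Then $q\ge c(n/\log n)^{1/3}$.*

*Proof.* By Remark 2.1 it suffices to treat $\lambda=1$, $M=9$, $R=16$ and error $3/64$. Suppose that $q<c(n/\log n)^{1/3}$, and set

$$J=m=32q,\quad\beta^2=\frac1{2048m},\quad\gamma=\frac{\beta^2}{20},\quad\theta_j=1-\frac j{2m},\quad V_j=96-\frac{\theta_j^2}2.$$

Then $D=3/8$.

*The construction.* For each triple, extend $(a^0,\nu^0)$ to a uniformly random orthonormal system of $3m+3\le n$ vectors. One new vector $b$ is shared by the three tests. Each test receives $m$ vectors $e_1,\dots,e_m$ of its own, with mean $\bar e$. For a test of level $j$ put $v_i=\theta_jb+e_i-\bar e$, so that $\|v_i\|\le\sqrt2$, and define

$$f_I(z)=\max\Big\{4\|z\|,\ \max_{i\le m}\langle8a_I+v_i,z\rangle\Big\},\qquad x_I=16t_ja_I.$$

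Let $f$ be the maximum of all the $f_I$. It is convex and $9$-Lipschitz. The oracles $O_I$ and $O$ return the value and the gradient of the first active piece in a fixed order. The norm piece comes first, and the subgradient returned at the origin is $0$.

*The good event.* Fix the seed and a test $I$. Label the pieces of $f_I$ by $0,\dots,m$, with $0$ for the norm. For each sequence of fewer than $q$ labels, let $z$ be the next query that the procedure would make at $x_I$ if its earlier calls were answered from those pieces. Put $z=0$ if there is no such query. Let $S$ be the set of nonzero labels in the sequence, and let $\Pi$ be the orthogonal projection onto the span of $\{v_i:i\in S\}$.

The point $z$ is a function of $a_I$ and $(v_i)_{i\in S}$. Conditionally on these vectors, the law of the triple is invariant under orthogonal maps that fix them. All vectors $v$ of the triple are orthogonal to $a_I$. By Proposition 2.4, each of the inequalities

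$$|\langle\nu_I,z\rangle|\le\gamma\|z\|,\qquad|\langle v-\Pi v,z\rangle|\le\sqrt2\gamma\|z\|,\qquad|\langle g,z\rangle|\le9\gamma\|z\| \tag{16}$$

fails with probability at most $2e^{-(n-q-1)\gamma^2/2}$. Here $v$ ranges over the $3m$ vectors $v_i$ of the triple, and $g$ over the slopes of the linear pieces of the other triples. We also impose the last inequality at the point

$$z_I=(16t_j-8)a_I-\theta_jb.$$

Over all tests and label sequences there are at most $Cm^5(m+1)^q$ inequalities. Since $\gamma$ has order $1/q$, our assumption on $q$ ensures that they all hold with probability at least $3/4$. We work on this event.

*Condition (a).* Let $z\ne0$ be a query of the run with oracle $O_I$, and let $S$ be given by the actual earlier replies. By (16), the pieces of other triples are below $4\|z\|$ at $z$. Consider a piece $\langle8a'+v',\cdot\rangle$ of another test in the same triple, with parameter $\theta'$, and write $\theta=\theta_j$. We claim that

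$$\langle v',z\rangle\le\max_i\langle v_i,z\rangle+3\gamma\|z\|. \tag{17}$$

If $S=\emptyset$, this follows from (16). Otherwise put $s=|S|$ and $\kappa=\theta^2-1/m$. We have $\langle v_i,v_l\rangle=\delta_{il}+\kappa$ and $\langle v',v_i\rangle=\theta\theta'$. With $u=(1+s\kappa)^{-1}\sum_{i\in S}v_i$, it follows that

$$\Pi v_l=\kappa u\quad(l\notin S),\qquad\Pi v'=\theta\theta'u,\qquad\frac1s\sum_{i\in S}v_i=\Big(\kappa+\frac1s\Big)u.$$

Since $|\theta\theta'-\theta^2|\le1/(2m)$ and $1/s\ge2/m$, we have $\kappa\le\theta\theta'\le\kappa+1/s$. Hence $\Pi v'$ lies in the convex hull of $\Pi v_1,\dots,\Pi v_m$, and (16) gives (17).

Now $a'=a_I\cos\alpha+\nu_I\sin\alpha$ with $|\alpha|\in\{\beta,2\beta\}$. If $\langle a_I,z\rangle\ge\|z\|/4$, then (16) and (17) give

$$\langle8a'+v',z\rangle\le f_I(z)-2(1-\cos\beta)\|z\|+11\gamma\|z\|<f_I(z).$$

If $\langle a_I,z\rangle<\|z\|/4$, then $\langle8a'+v',z\rangle\le(2+8\gamma+\sqrt2)\|z\|<4\|z\|$. Thus no linear piece of another test is active at $z$. The two oracles also agree at the origin, so (a) holds.

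*Condition (b).* The mean of the linear pieces of $f_I$ is $\langle8a_I+\theta b,\cdot\rangle$, and it lies below $f$. Regularizing it gives

$$F(x_I)\ge128t_j-32-\theta^2/2.$$

At $z_I$, all linear pieces of $f_I$ equal $8(16t_j-8)-\theta^2\ge62$. The other linear pieces of the triple exceed this value by at most $1/(2m)$. All remaining pieces are at most $4\|z_I\|<33$. Using $z_I$ in (1), we find

$$F(x_I)\le128t_j-32-\theta^2/2+1/(2m).$$

Since $128(1-t_j)\le1/32$ and $1/(2m)\le1/64$, condition (b) holds. Lemma 5.1 gives a contradiction. □

**Corollary 5.5.** *Consider $M$-Lipschitz convex functions, with $R=\lambda M$ and $E=c\lambda M^2$ for a sufficiently small absolute constant $c$. The least number of subgradient calls of a memoryless procedure with convex error $E$ lies between $c(n/\log n)^{1/3}$ and $n^C$. If convexity of the output is not required, $C$ calls suffice.*

*Proof.* The minimizer in (1) lies within distance $\lambda M$ of $x$. On that ball the objective is $2M$-Lipschitz and strongly convex with modulus $1/\lambda$. The subgradient method [5, Theorem 3.9] therefore implements an $\epsilon$-oracle with $C(1+\lambda M^2/\epsilon)$ calls. Taking $\epsilon=E$ proves the last assertion. Taking $\epsilon$ to be a small multiple of $E/n$, with $k=1$ in Theorem 4.5, gives the upper bound. The lower bound is Theorem 5.4. □

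## 6. Concluding remarks

For Lipschitz convex functions, the Moreau-Yosida regularization can be approximated at any single point with work independent of the dimension. We have shown that this fails once separately computed values must form a convex function. For well-conditioned problems and the range of $q$ in (3), the trade-off between tolerance, dimension and number of calls is determined up to absolute constants. Algorithm 3.1 serves to prove this bound, and we make no claim about its practical efficiency.

Three questions remain open. We do not know whether the logarithm in Corollary 5.3(2) is necessary. The exponent of $n$ in Corollary 5.5 is not determined. Finally, our upper bounds use a random seed that is independent of the oracle, and we do not know whether a deterministic memoryless procedure can achieve them.
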